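# BlockLDLQ: A Simpler Error Analysis with Masked Cholesky Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

BlockLDLQ is the adaptive rounding algorithm in the QuIP# method for quantizing large language models (Tseng et al., 2024). The main theorem of that paper bounds its expected error on a $\mu$-incoherent Hessian $H$ by $\frac{gm\mu^2\sigma^2}{n}\operatorname{tr}(H^{1/2})^2$. In this work, we give a short proof of this theorem with the same hypotheses and the same constant. The error is governed by the Frobenius norm of the diagonal blocks of a Cholesky factor of $H$. We expand that factor in the eigenbasis of $H$ and apply the triangle inequality once. This replaces the optimization problem, the test matrix, and the chain of semidefinite inequalities in the existing proof. It also covers singular Hessians without a limiting argument.

## 1. Introduction

Post-training quantization compresses a neural network by rounding its weights to a small codebook. Adaptive methods round the weights in sequence, so that later weights can compensate for earlier errors. QuIP (Chee et al., 2023) proved a spectral error bound for one such method, LDLQ, when the eigenvectors of the layer's Hessian have no large entries. QuIP# (Tseng et al., 2024, Theorem 4.1) extended both the method and the bound to vector quantizers, which round $g$ weights at a time.

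The difficult step in both results is to bound $\operatorname{tr}(D)$, where $H=L^TDL$ is a (block) LDL decomposition. The existing proofs do this indirectly. They show that $\operatorname{tr}(D)$ is the value of a minimization problem, and then construct and analyze a good feasible point.

In this work, we bound $\operatorname{tr}(D)$ directly. **In summary**, the proof rests on three observations about the factor $R=D^{1/2}L$ and the eigenpairs $(\lambda_t,q_t)$ of $H$:

1. The block diagonal part of $R$ has Frobenius norm $\sqrt{\operatorname{tr}(D)}$.
2. $R$ is the sum of the matrices $(Rq_t)q_t^T$, and $\|Rq_t\|_2=\sqrt{\lambda_t}$.
3. By incoherence, the block diagonal part of the $t$-th summand has Frobenius norm at most $\mu\sqrt{g\lambda_t/n}$.

The triangle inequality then gives the bound. Section 3 states the results, and Appendix A contains the complete proof, which relies on no cited result. Section 4 gives two by-products that the proof does not need.

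## 2. Background / Related Work

### 2.1. Adaptive Rounding and Incoherence

Let $W\in\mathbb R^{m\times n}$ be a weight matrix and $H\in\mathbb R^{n\times n}$ a symmetric positive semidefinite matrix, called the Hessian. Following Nagel et al. (2020), the quality of a rounded matrix $\hat W$ is measured by the proxy loss

$$\ell(\hat W)=\operatorname{tr}\big((\hat W-W)H(\hat W-W)^T\big).$$

**Definition 2.1** (Chee et al., 2023). $H$ is *$\mu$-incoherent* if $H=\sum_{t=1}^n\lambda_tq_tq_t^T$ for an orthonormal basis $q_1,\dots,q_n$ with $\|q_t\|_\infty\le\mu/\sqrt n$ for every $t$.

Throughout, $g$ divides $n$, and the $n$ coordinates are split into consecutive blocks of size $g$. We write $\odot$ for the entrywise product and $M=I_{n/g}\otimes\mathbf 1_{g\times g}$ for the block diagonal mask. Thus $M\odot A$ keeps the diagonal blocks of $A$ and sets the other entries to zero. For a matrix, $\|\cdot\|_2$ is the operator norm.

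### 2.2. The Variational Proof

The closest earlier argument is Lemma B.1 of Tseng et al. (2024). For positive definite $H$, it bounds $\operatorname{tr}(D)$ in four steps.

1. A first-order optimality argument shows that $\operatorname{tr}(D)$ is the minimum of $\operatorname{tr}(X^THX)$ over unit block lower triangular $X$.
2. The test matrix $X=(I+\alpha N\odot H^{1/2})^{-1}$ is introduced, where $N$ is the strictly block lower triangular mask and $\alpha=\|M\odot H^{1/2}\|_2^{-1}$.
3. A chain of semidefinite inequalities, followed by the fact that inversion reverses the semidefinite order, gives $XX^T\preceq\alpha^{-1}H^{-1/2}$.
4. The quantity $\alpha^{-1}$ is bounded by expanding $H^{1/2}$ in eigenvectors and applying the triangle inequality under the mask.

The scalar case (Chee et al., 2023, Lemma 2) is also proved through an auxiliary optimization problem, after a reduction to definite $H$ by continuity.

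### 2.3. Other Analyses of LDLQ

Scalar LDLQ is equivalent to OPTQ (Frantar et al., 2023) and to Babai's nearest plane algorithm (Chen et al., 2025; Birnick, 2025). It is now standard to express its error through Gram–Schmidt lengths, or equivalently through the diagonal of a Cholesky factor, and we take the same view. Zhang et al. (2025) bound these lengths using submatrices of the calibration data. Ordentlich and Polyanskiy (2026) and Li (2026) study them after a random rotation.

Among works that use the incoherence bound, Tseng et al. (2025) apply it to Kronecker-factored Hessians. Gadhikar et al. (2025) compare it with a different bound based on the off-diagonal entries of $H$. We are not aware of an earlier proof of the incoherence bound that avoids the variational argument.

## 3. BlockLDLQ and Masked Cholesky Factors

### 3.1. The Algorithm and Its Error Bound

A *$g$-block LDL decomposition* is a factorization $H=L^TDL$ in which $L$ is block lower triangular with identity diagonal blocks and $D=\operatorname{diag}(D_1,\dots,D_{n/g})$ is block diagonal. Since $L$ is invertible, $D=L^{-T}HL^{-1}\succeq0$. If $H$ is singular, the decomposition need not be unique, and our results hold for every choice.

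Below, $W_k$ is the $k$-th group of $g$ columns of $W$, and $U_{jk}$ is the $(j,k)$ block of $U$. A stochastic quantizer uses fresh randomness on each call.

> **Algorithm 1: BlockLDLQ** (Tseng et al., 2024)
>
> **Input:** $W$, a $g$-block LDL decomposition $H=L^TDL$, and a quantizer $\mathbf Q$ on $\mathbb R^g$.
>
> Set $U=L^T-I$. For $k=1,\dots,n/g$:
> - Set $Z_k=W_k+\sum_{j<k}(W_j-\hat W_j)U_{jk}$.
> - Obtain $\hat W_k$ by applying $\mathbf Q$ to each row of $Z_k$.
>
> **Output:** $\hat W$.

**Theorem 3.1** (Tseng et al., 2024, Theorem 4.1). *Let $H$ be $\mu$-incoherent. Let $\mathbf Q$ be a deterministic or stochastic quantizer with $\mathbf E[(\mathbf Q(x)-x)(\mathbf Q(x)-x)^T]\preceq\sigma^2I$ for every $x\in\mathbb R^g$. Then for every $W\in\mathbb R^{m\times n}$, the output of Algorithm 1 satisfies*

$$\mathbf E[\ell(\hat W)]\le\frac{gm\mu^2\sigma^2}{n}\operatorname{tr}(H^{1/2})^2 .$$

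As in QuIP and QuIP#, the feedback in Algorithm 1 cancels $L$ from the loss and leaves $\mathbf E[\ell(\hat W)]\le m\sigma^2\operatorname{tr}(D)$. This short calculation is theirs, and we include it in Appendix A. It remains to bound $\operatorname{tr}(D)$.

### 3.2. Bounding the Trace with the Triangle Inequality

**Lemma 3.2.** *If $H$ is $\mu$-incoherent and $H=L^TDL$ is a $g$-block LDL decomposition, then*

$$\operatorname{tr}(D)\le\frac{g\mu^2}{n}\operatorname{tr}(H^{1/2})^2 .$$

The statement is due to Tseng et al. (2024), and our contribution is its proof. Taking square roots shows why a direct proof should exist. With $R=D^{1/2}L$, the lemma reads

$$\|M\odot R\|_F\le\mu\sqrt{g/n}\;\|R\|_* ,$$

where $\|R\|_*=\operatorname{tr}(H^{1/2})$ is the nuclear norm. The standard way to prove a bound by a nuclear norm is to check it on each rank-one term, and here that check takes one line.

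The resulting computation closely resembles step 4 of Section 2.2. Tseng et al. apply it to $H^{1/2}$ in the operator norm. Applied to $R$ in the Frobenius norm, it proves the whole lemma, so steps 1–3 can be dropped.

## 4. Refinement and Tightness

Steps 1–3 of the variational proof yield an intermediate inequality that does not mention incoherence. Theorem 3.1 no longer needs it, but it also follows quickly from the factor $R$.

**Proposition 4.1.** *For every $H\succeq0$ and every $g$-block LDL decomposition of $H$,*

$$\operatorname{tr}(D)\le\operatorname{tr}(H^{1/2})\,\|M\odot H^{1/2}\|_2 .$$

When $H$ has rank one, our triangle inequality has only one nonzero term. This points to a case of equality.

**Proposition 4.2.** *Suppose that a Hadamard matrix of order $n$ exists, and let $g$ divide $n$. There are a $1$-incoherent $H\neq 0$ and a quantizer with $\sigma>0$ for which Theorem 3.1 holds with equality for every $W$. Positive definite $1$-incoherent Hessians come arbitrarily close to equality.*

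In particular, the factor $g$ cannot be removed under the hypotheses of the theorem. Both propositions are proved in Appendix B.

## 5. Conclusion

We have given a direct proof of the BlockLDLQ error bound. Each factor in the bound has a visible origin: $m\sigma^2$ comes from the quantizer, $g$ counts the ones in a row of the mask, $\mu^2/n$ bounds the squared eigenvector entries, and $\operatorname{tr}(H^{1/2})$ is the total size of the rank-one terms of the Cholesky factor.

## Appendix A. The BlockLDLQ Error Bound

**Lemma 3.2** (restated). *If $H$ is $\mu$-incoherent and $H=L^TDL$ is a $g$-block LDL decomposition, then $\operatorname{tr}(D)\le\frac{g\mu^2}{n}\operatorname{tr}(H^{1/2})^2$.*

*Proof.* Each row of $M$ contains $g$ ones, so for all $a,b\in\mathbb R^n$,

$$\|M\odot(ab^T)\|_F^2=\sum_i a_i^2\sum_j M_{ij}b_j^2\le g\,\|a\|_2^2\,\|b\|_\infty^2. \tag{1}$$

Let $R=D^{1/2}L$, and take $(\lambda_t,q_t)$ from Definition 2.1. The diagonal blocks of $L$ are identities, so $M\odot R=D^{1/2}$. Also $R^TR=H$, so $\|Rq_t\|_2=\sqrt{\lambda_t}$. Since $R=\sum_t(Rq_t)q_t^T$, the triangle inequality and (1) give

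$$\sqrt{\operatorname{tr}(D)}=\|M\odot R\|_F\le\sum_{t=1}^n\big\|M\odot\big((Rq_t)q_t^T\big)\big\|_F\le\sum_{t=1}^n\sqrt{g\lambda_t}\cdot\frac{\mu}{\sqrt n}=\mu\sqrt{\frac gn}\,\operatorname{tr}(H^{1/2}).\qquad\blacksquare$$

**Theorem 3.1** (restated). *If $H$ is $\mu$-incoherent and $\mathbf E[(\mathbf Q(x)-x)(\mathbf Q(x)-x)^T]\preceq\sigma^2I$ for every $x\in\mathbb R^g$, then the output of Algorithm 1 satisfies $\mathbf E[\ell(\hat W)]\le\frac{gm\mu^2\sigma^2}{n}\operatorname{tr}(H^{1/2})^2$.*

*Proof.* Since $U=L^T-I$ is strictly block upper triangular, the quantizer inputs form the matrix $Z=W+(W-\hat W)U$. The quantizer errors are therefore

$$\eta=Z-\hat W=(W-\hat W)L^T .$$

Let $\eta_{ik}\in\mathbb R^g$ be the $k$-th block of the $i$-th row of $\eta$, written as a column. Because $H=L^TDL$ and $D$ is block diagonal,

$$\mathbf E[\ell(\hat W)]=\mathbf E\big[\operatorname{tr}(\eta D\eta^T)\big]=\sum_{i=1}^m\sum_{k=1}^{n/g}\operatorname{tr}\big(D_k\,\mathbf E[\eta_{ik}\eta_{ik}^T]\big). \tag{2}$$

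Each $\eta_{ik}$ is the error of a single call to $\mathbf Q$. Conditioning on the input of that call gives $\mathbf E[\eta_{ik}\eta_{ik}^T]\preceq\sigma^2I$. Since $D_k\succeq0$, the sum in (2) is at most $m\sigma^2\operatorname{tr}(D)$. Lemma 3.2 now gives the claim. $\blacksquare$

No products of errors from different calls appear in (2). The proof therefore applies to biased quantizers, whose errors in different blocks can be correlated.

## Appendix B. Proofs for Section 4

We keep the notation $R=D^{1/2}L$ and let $(\lambda_t,q_t)$ be orthonormal eigenpairs of $H$.

### B.1. The Bound without Incoherence

The argument estimates a masked matrix through the rows and columns of a factorization. This is a classical device for entrywise products; see Ando et al. (1987).

*Proof of Proposition 4.1.* Set

$$A=\sum_{t:\,\lambda_t>0}\lambda_t^{-1/4}(Rq_t)q_t^T,\qquad B=H^{1/4}.$$

Since $\|Rq_t\|_2^2=\lambda_t$, we have $Rq_t=0$ whenever $\lambda_t=0$. Hence $R=AB$, and

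$$\|A\|_F^2=\sum_t\|Aq_t\|_2^2=\operatorname{tr}(H^{1/2}).$$

Let $A_k$ be the $k$-th block row of $A$ and $B_k$ the $k$-th block column of $B$. Then $A_kB_k=D_k^{1/2}$, and $B_k^TB_k$ is the $k$-th diagonal block of $H^{1/2}$. Therefore

$$\operatorname{tr}(D_k)=\|A_kB_k\|_F^2\le\|A_k\|_F^2\,\|B_k\|_2^2\le\|A_k\|_F^2\,\|M\odot H^{1/2}\|_2 .$$

Summing over $k$ proves the proposition. $\blacksquare$

### B.2. A Case of Equality

*Proof of Proposition 4.2.* Let $H=\frac1n\mathbf 1_{n\times n}$, so that $\operatorname{tr}(H^{1/2})=1$. Negate rows of a Hadamard matrix so that its first column is all ones. Its columns, divided by $\sqrt n$, form an orthonormal eigenbasis of $H$. Thus $H$ is $1$-incoherent.

Let $L$ be the identity matrix with its last block row replaced by $(I_g,\dots,I_g)$, and let $D=\operatorname{diag}(0,\dots,0,\frac1n\mathbf 1_{g\times g})$. Then $H=L^TDL$ and $\operatorname{tr}(D)=g/n$.

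Take the dithered quantizer $\mathbf Q(x)=\operatorname{round}(x+u)-u$, with $u$ uniform on $[-\frac12,\frac12]^g$. For every $x$, its error is uniform on the same cube, so its second moment matrix is exactly $\sigma^2I$ with $\sigma^2=1/12$. By (2),

$$\mathbf E[\ell(\hat W)]=m\sigma^2\operatorname{tr}(D)=gm\sigma^2/n,$$

which is the bound in Theorem 3.1.

Finally, $H+\varepsilon I$ is positive definite and $1$-incoherent for $\varepsilon>0$. In any block LDL decomposition, the last block of $D$ equals the last diagonal block of the matrix being factored. So for $H+\varepsilon I$ we have $\operatorname{tr}(D)\ge g/n$, and the expected loss is at least $gm\sigma^2/n$. The bound in Theorem 3.1 tends to this value as $\varepsilon\to0$. $\blacksquare$
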